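\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}

\title{Agreement in Flexible Representative Democracy\\[4pt]
\large An Algebraic Proof with Binary Issues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an algebraic proof of the main guarantee for Flexible Representative
Democracy, due to Abramowitz and Mattei. Suppose that on a binary issue $n$
voters independently divide one unit of weight each among the representatives,
and that the side favored by the voter majority has expected weight
$\mu>n/2$. Then that side wins with probability at least
$1-e^{-(n-2\mu)^2/(4n)}$. The original proof excludes ties by parity and then
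quotes a Chernoff bound. Ours uses the inequality of arithmetic and geometric
means and a difference of squares. It quotes no concentration inequality, needs
no parity assumption, and mentions the exponential function only to put the
conclusion in its original form. We also record short proofs, by known
constructions, of the same authors' four theorems on the difficulty of electing
representatives.
\end{abstract}

\section{Introduction}\label{sec:intro}

An elected committee spares voters the effort of studying every issue, but it
may decide an issue against the wishes of most of them. Flexible Representative
Democracy (FRD), proposed by \citet{AM}, gives voters a remedy between
elections. Each voter's unit of weight is spread over the committee by default,
and a voter who cares about an issue can move it to representatives who share
her view.

Abramowitz and Mattei make their case in two steps. They first show that
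elections alone are not enough: optimal committees are NP-hard to find, and
Condorcet-consistent rules can elect the worst committee. They then show that
delegation helps. If voters delegate independently, nobody abstains, and the
majority's side expects more than half of the weight, then the probability that
it loses is exponentially small in the squared expected margin divided by the
number of voters. This is their one theorem about FRD itself, and we treat it
as their main theorem.

Their proof leaves the probabilistic work to a Chernoff bound. The usual proofs
of that bound turn a sum into a product by exponentiating it, and must then
estimate each exponential factor. In a vote we only need the sign of the sum.
The inequality of arithmetic and geometric means turns that sign into a bound
on a product of linear factors, and then there is no exponential to estimate.

\subsection{Contributions}
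We (1) prove the delegation theorem, with its original constant, by one chain
of algebraic inequalities (Theorem~\ref{thm:main}), and (2) give proofs of a
few lines each for the other four theorems of \citet{AM}. Our theorems are
numbered as in the extended version of their paper. The contribution lies in
the proof in (1), which can be read without Section~\ref{sec:rep}. The bound
itself is not new, and \citet{Hoeffding} gives a sharper one. The proofs in (2)
adapt known constructions.

\section{Preliminaries}\label{sec:prelim}

The model and terminology are those of \citet{AM}.

\paragraph{Direct Democracy}
Voters $V=\{v_1,\dots,v_n\}$ decide each issue in a finite set $S$ by majority.
These outcomes are the benchmark for the other two systems.

\paragraph{Representative Democracy}
An election rule chooses a committee $D$ of $k$ representatives from a set $C$
of candidates. The committee decides each issue by majority.

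\paragraph{Flexible Representative Democracy}
On each issue, every voter divides one unit of weight among the members of $D$,
and the side whose representatives hold more weight wins. We assume throughout
that nobody abstains, so the total weight is $n$. Under the \emph{uniform
default}, a voter who does nothing gives $1/k$ to each representative. A voter
delegates \emph{incisively} if all of her unit goes to representatives on her
own side.

\subsection{Binary Issues Model}
Each voter and each candidate prefers either $0$ or $1$ on each issue. The
labels are chosen so that Direct Democracy selects $1$. A candidate
\emph{supports} an issue if she prefers $1$ on it, and \emph{opposes} it
otherwise.

\begin{definition}[Agreement]
The agreement of two agents is the fraction of issues on which their
preferences coincide. The \emph{majority agreement} of a committee is the
fraction of issues that more than half of its members support.
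\end{definition}

\begin{definition}[Coverage]
A committee \emph{covers} an issue if some member supports it, and \emph{fully
covers} the issue if some member also opposes it. Its \emph{coverage} is the
fraction of issues that it covers.
\end{definition}

By AM--GM we mean the classical inequality
$a_1\cdots a_n\le\bigl((a_1+\dots+a_n)/n\bigr)^n$ for positive reals
$a_1,\dots,a_n$.

\section{Related Work}\label{sec:related}

Bounding a tail probability by the expectation of a product of independent
factors is the method of Bernstein and of \citet{Chernoff}. The argument
closest to ours is that of \citet[Theorem~1]{Hoeffding}. He bounds each
exponential factor by a linear function, using convexity, and pools the unequal
means by AM--GM. We take from him both the idea of a linear upper bound and the
pooling step. A well-known shortcut, which loses a constant in the exponent,
uses the Taylor estimate $e^u\le1+u+u^2$ for $|u|\le1$ instead
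\citep[Section~1.3]{TaoVu}. These are the shortest self-contained routes to
Theorem~\ref{thm:main} that we know in the literature, and we compare them with
ours in Section~\ref{sec:discussion}.

Many authors have sought more elementary proofs, and \citet{Mulzer} surveys five
approaches. The calculus-free encoding argument of \citet{MorinMulzer} and the
counting argument of \citet{LinialLuria} are stated for indicator variables,
whereas default votes in FRD are fractional. The random-subset method of
\citet{IK}, which also leads to products of linear factors, does reach
real-valued variables \citep{MulzerShenkman}, by way of an auxiliary random
experiment. The combinatorial proof of \citet{Kuszmaul} determines the exponent
only up to a constant factor.

The product $\prod_j(1+ty_j)$ in our proof is familiar as the capital of a
gambler who stakes a fixed fraction $t$ on each outcome $y_j$
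\citep{ShaferVovk,WSR}. What differs from the proofs above is that we take the
expectation of its reciprocal, so that a difference of squares supplies the
linear upper bound. We have not seen this argument elsewhere, although one so
short may have been noticed before.

On the electoral side, if issues are read as agents who approve their
supporters, then maximizing majority agreement is winner determination for the
median rule of \citet{SFL}. It is also a fixed-size form of the majority
threshold rule of \citet{FP}, whose variable-size form is NP-hard
\citep[Theorem~8]{FST}. Our proof of Theorem~\ref{thm:majority} pads a Vertex
Cover instance with universally approved candidates, a construction due to
\citet[Theorem~5 of the arXiv version]{SFL}. Theorem~\ref{thm:condorcet} rests,
as it does in \citet{AM}, on the paradox of \citet{Anscombe}. We use the
five-voter form usually credited to \citet{Gorman}.

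\section{Obstacles to Representation}\label{sec:rep}

\subsection{Hardness with Known Preferences}\label{sec:hard}

\begin{problem}[Max $k$-Coverage]
Given the candidates' preferences and $k\le|C|$, find a committee of size $k$
with the largest coverage.
\end{problem}

All our reductions start from Vertex Cover. Given a graph $G$ and a positive
integer $h$ no larger than its number of vertices, it is NP-hard to decide
whether some $h$ vertices meet every edge \citep{Karp}. Adding an edge on two
new vertices and raising $h$ by one preserves the answer, so we may assume that
$h$ is odd and at least $3$. The \emph{profile of $G$} has the vertices as
candidates and the edges as issues, each edge being supported by exactly its
two endpoints.

\begin{theorem}\label{thm:cover}
Finding a committee of given size $k$ with maximum coverage is NP-hard.
\end{theorem}

\begin{proof}
Take the profile of $G$ and $k=h$. A committee covers every issue exactly when
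it is a vertex cover.
\end{proof}

\begin{problem}[Max $k$-Majority Agreement]
Given the candidates' preferences and an odd $k\le|C|$, find a committee of
size $k$ with the largest majority agreement.
\end{problem}

The original reduction more than doubles the number of issues in order to force
its added candidates onto the committee. No such forcing is needed.

\begin{theorem}\label{thm:majority}
Finding a committee of given odd size $k$ with maximum majority agreement is
NP-hard.
\end{theorem}

\begin{proof}
Add to the profile of $G$ another $h-1$ candidates who support every issue, and
let $k=2h-1$. These candidates and a vertex cover of size $h$ form a committee
with at least $h$ supporters of each issue, so its majority agreement is $1$.

Conversely, let a committee of size $2h-1$ have majority agreement $1$. It
contains at least $h$ vertices; choose any $h$ of them. Each issue has at most
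$h-1$ opponents on the committee, so one of the chosen vertices supports it.
They therefore form a vertex cover.
\end{proof}

\subsection{Agreement under Condorcet-Consistent Elections}

Now let each voter rank the candidates by their agreement with her. We call a
rule \emph{Condorcet-consistent} if it elects a set of $k$ candidates whenever
each member is ranked above each nonmember by a majority of the voters. For
$k=1$ this is the usual notion.

\begin{theorem}\label{thm:condorcet}
For every $k$ there is an instance, with rankings induced by agreement, on
which every Condorcet-consistent rule obtains majority agreement and coverage
$0$, while some committee obtains $1$ for both. Such rules therefore have no
bounded approximation ratio for either objective.
\end{theorem}

\begin{proof}
Take three issues and five voters with preferences $100$, $010$, $001$, $111$,
$111$. On each issue three voters prefer $1$. Take $k$ candidates of type $111$
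and $k$ of type $000$. Each of the first three voters has agreement $2/3$ with
type $000$ and $1/3$ with type $111$. The rule must thus elect the candidates
of type $000$, who support no issue, although the other $k$ support every
issue.
\end{proof}

\section{Adding Delegation}\label{sec:frd}

Fix a committee and a single issue. Let $D_1$ be the representatives who
support the issue and $D_0$ those who oppose it.

\subsection{Fixed Delegations}

Let $x_j\in[0,1]$ be the weight that voter $v_j$ gives to $D_1$. Her \emph{net
vote} is the weight she gives to $D_1$ minus the weight she gives to $D_0$:
\[
  y_j=2x_j-1\in[-1,1].
\]
However ties are broken, the outcome can differ from that of Direct Democracy
only if $\sum_j y_j\le0$.

\begin{example}
An incisive delegation has net vote $1$ for a majority voter and $-1$ for a
minority voter. The uniform default has net vote $(|D_1|-|D_0|)/k$. Suppose
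that three of five voters prefer $1$, but only one of three representatives
does. If one majority voter delegates incisively and everyone else keeps the
default, the net votes sum to $1-\frac43<0$ and the majority loses. If a second
majority voter joins her, they sum to $2-1>0$ and the majority
wins.\footnote{The first case contradicts Proposition~2 in the extended version
of \citet{AM}. If $\lambda_1$ majority and $\lambda_0$ minority voters delegate
incisively and the rest keep the uniform default, then
$k\sum_jy_j=2\lambda_1|D_0|-2\lambda_0|D_1|+n(|D_1|-|D_0|)$. So the voter
margin $|V_1|-|V_0|$ in that proposition should be $n$. None of their theorems
depends on it.}
\end{example}

\subsection{Random Delegations}\label{sec:main}

In the setting of \citet{AM}, the numbers $n$ and $k$ are odd, and each voter
$v_j$ independently delegates incisively with probability $p_j$ and otherwise
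keeps the uniform default. The weights $x_1,\dots,x_n$ are then independent, so
their theorem is a case of the following one.

\begin{theorem}\label{thm:main}
Suppose that nobody abstains, that the weights $x_1,\dots,x_n\in[0,1]$ are
independent, and that $\mu=\sum_j\E[x_j]>n/2$. Let $t=\mu/n-1/2$. Under any
tie-breaking rule, the outcome agrees with the voter majority with probability
at least
\[
  1-(1-t^2)^n\;\ge\;1-e^{-(n-2\mu)^2/(4n)}.
\]
\end{theorem}

\noindent\textit{Proof Sketch:} When the majority loses, the numbers $1+ty_j$
have average at most $1$, so the product of their reciprocals is at least $1$.
But each reciprocal is nearly $1-ty_j$, which makes that product small in
expectation.

\begin{proof}
We have $0<t\le\frac12$ and $\sum_j\E[y_j]=2\mu-n=2tn$. Since $|y_j|\le1$, the
numbers $1\pm ty_j$ are positive and
\begin{equation}\label{eq:squares}
  (1+ty_j)(1-ty_j)\;\ge\;1-t^2 .
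\end{equation}
If $\sum_jy_j\le0$, then $\prod_j(1+ty_j)\le1$ by AM--GM. Hence
\begin{equation}\label{eq:chain}
  P\Bigl(\sum_j y_j\le0\Bigr)
  \;\le\;\E\Bigl[\prod_j\frac1{1+ty_j}\Bigr]
  \;\le\;\prod_j\frac{1-t\,\E[y_j]}{1-t^2}
  \;\le\;\Bigl(\frac{1-2t^2}{1-t^2}\Bigr)^{n}
  \;\le\;(1-t^2)^n .
\end{equation}
The first step holds because the product of reciprocals is always positive and
is at least $1$ on the event. The second is \eqref{eq:squares} with
independence, the third is AM--GM, and the fourth is $1-2t^2\le(1-t^2)^2$.
Finally, $(1-t^2)^n\le e^{-nt^2}$ and $nt^2=(n-2\mu)^2/(4n)$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The original proof has two parts, a parity lemma and a quoted Chernoff bound.
The first disappears because \eqref{eq:chain} counts a tie as a loss. The
second is replaced by \eqref{eq:squares} and \eqref{eq:chain}, which are proved
in full.

\paragraph{Comparison with Exponential Moments}
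The two short proofs named in Section~\ref{sec:related} also avoid parity, so
they are the right standard of comparison. In our notation, both start from
$P(\sum_jy_j\le0)\le\prod_j\E[e^{-sy_j}]$ for a suitable $s>0$. They then need,
for $|y|\le1$, one of the estimates
\[
  e^{-sy}\le\cosh s-y\sinh s
  \qquad\text{or}\qquad
  e^{-sy}\le1-sy+s^2\quad(s\le1),
\]
obtained from convexity and from the Taylor series respectively. They finish
with AM--GM or with $1+u\le e^u$.

Our proof needs only those finishing tools, since the place of the analytic
estimate is taken by \eqref{eq:squares}, which just restates $y_j^2\le1$. The
bound $(1-t^2)^n$ is reached with rational functions and AM--GM alone. If only
the exponential form is wanted, $1+u\le e^u$ can replace both uses of AM--GM,
because it gives
\[
  \prod_j(1+ty_j)\le e^{t\sum_jy_j}
  \quad\text{and}\quad
  \prod_j\frac{1-t\,\E[y_j]}{1-t^2}
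  =\prod_j\Bigl(1+\frac{t^2-t\,\E[y_j]}{1-t^2}\Bigr)
  \le e^{-nt^2/(1-t^2)} .
\]
The simplification is thus the removal of the one analytic lemma. A reader who
takes that lemma for granted will find the classical proofs about as long as
ours.

\paragraph{Strength of the Bound}
Our argument yields the exponent $nt^2$ stated by \citet{AM}, as does the
Taylor shortcut. Theorem~1 of \citet{Hoeffding} bounds the same failure
probability by $(1-4t^2)^{n/2}\le e^{-2nt^2}$, and should be used when the
constant matters.

\paragraph{Future Work}
Independence enters only in the second step of \eqref{eq:chain}, and there it is
enough that $\E[\prod_j(1-ty_j)]\le\prod_j(1-t\,\E[y_j])$. Voters who watch the
representatives' current weights before delegating will not act independently.
It would be useful to know which such behaviors preserve this inequality.

\section{Appendix}

\subsection{Hardness of Full Coverage}

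Voters on both sides of an issue can delegate incisively only if the committee
fully covers it. The resulting optimization problem needs no added candidates
or issues in its reduction.

\begin{problem}[Max $k$-Full Coverage]
Given the candidates' preferences and $k\le|C|$, find a committee of size $k$
that fully covers as many issues as possible.
\end{problem}

\begin{theorem}\label{thm:full}
Finding a committee of given size $k$ that fully covers the most issues is
NP-hard.
\end{theorem}

\begin{proof}
Take the profile of $G$ from Section~\ref{sec:hard} and $k=h\ge3$. Each issue
has only two supporters, so every committee contains an opponent of it. A
committee therefore fully covers every issue exactly when it is a vertex cover.
\end{proof}

\end{document}
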